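# ONE PRIOR SUFFICES: A SHORT PROOF THAT THE PROJECTED UPDATE IS BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task whose labels arrive late must be updated from other tasks' early labels, which reveal only part of its shift. A recent theorem identifies the update with the largest worst-case improvement over not adapting: a ridge refit, projected in the task's own geometry. Its proof builds an adversary against each unsafe update, decomposes the remaining updates, and then evaluates the winner. How much of this is needed? We show that one comparison, under one prior, is enough. Under that prior, the true shift equals the projected update plus noise independent of the labels, so every other update loses exactly its mean squared distance from the projected one. Optimality, uniqueness and the value of the improvement all follow from this identity. The proof allows singular task geometries, nonlinear and randomized updates, and unread shifts with no moments.

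## 1 INTRODUCTION

A deployed model often sees clicks long before it sees purchases. When the data shift, the *early labels* reveal some directions of the change, its *read part*. They say nothing about the remaining *unread part*, on which a slow task such as purchase may still depend.

Anonymous (2026), the *source* below, asks which update best improves on not adapting when the read part is Gaussian and the unread part is arbitrary. Its Theorem 1 answers with the *projected update*. The proof first eliminates every update that overlaps with the unread directions, using a family of priors tailored to that update. It splits each surviving update into two components and optimizes them. A further calculation gives the improvement of the optimum.

We never classify or decompose a competing update. The projected update performs equally well under all admissible priors, so it is enough to find one prior under which every competitor does worse. This is the classical equalizer method (Hodges & Lehmann, 1950). The prior is not new either: the source uses it in its Proposition 9 to bound the value of a more general game. Our observation is that a single Pythagorean identity under this prior replaces the calculations in both of the source's arguments.

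Our contributions are:

- **The proof.** We derive all of Theorem 1 from that identity. The only inputs are the normal equations and the independence of uncorrelated, jointly Gaussian vectors. Appendix A gives every step.
- **The comparison.** We list the parts of the two existing arguments that become unnecessary (Section 3).

## 2 FROM ONE PRIOR TO THE BEST UPDATE

### 2.1 MODEL AND PROBLEM

**Setting.** The change in the model's gains is $\theta\in\mathbb R^k$. After subtracting the unadapted predictions, the early labels are

$$y=Z\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),$$

with $Z$ fixed, $\sigma>0$ and $\varepsilon$ independent of $\theta$. A known nonsingular noise covariance reduces to this case by whitening. The slow task measures error by a matrix $G\succeq0$, the source's $G_t$. Throughout, $\langle a,b\rangle=a^\top Gb$ and $\|a\|^2=\langle a,a\rangle$.

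**Priors.** The unread directions are $U=\ker Z$. The read part of $\theta$ is $r=\Pi\theta$, where $\Pi$ is the Euclidean projection onto $U^\perp$. Thus $Z\Pi=Z$ and $y=Zr+\varepsilon$. For $v>0$, the class $\Gamma_v$ consists of all laws of $\theta$ with $r\sim\mathcal N(0,v\Pi)$. The unread part may depend on $r$ in any way. All these laws give $(r,y)$ the same distribution.

**Problem.** An *update* $\delta$ is any measurable $\mathbb R^k$-valued function of $y$ and, possibly, an independent random seed. Its improvement over not adapting, and the average of that improvement under a prior $\pi$, are

$$\mathcal I(\delta;\theta)=\|\theta\|^2-\mathbb E_\theta\|\delta-\theta\|^2,\qquad J(\delta,\pi)=\int\mathcal I(\delta;\theta)\,\pi(d\theta).$$

The goal is to maximize $\inf_{\pi\in\Gamma_v}J(\delta,\pi)$. A heavy-tailed prior can leave a competitor's average undefined. Such averages may be omitted or given any value, since the proof does not use them.

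**The projected update.** Let $F=Z^\top Z/\sigma^2$, and let the columns of $B$ be an orthonormal basis of $U$. Define

$$M=(v^{-1}I+F)^{-1},\qquad \theta_W=MZ^\top y/\sigma^2,\qquad A=I-B(B^\top GB)^+B^\top G,\qquad \delta^*=A\theta_W. \tag{1}$$

Here $A$ is the source's $I-P_t$, with $A=I$ when $U=\{0\}$. The refit $\theta_W$ is the source's $MF\hat\theta$, because a least-squares estimate satisfies $F\hat\theta=Z^\top y/\sigma^2$.

### 2.2 WHY ONE PRIOR IS ENOUGH

Consider two gains and one label $y=\theta_1+\varepsilon$, with $v=\sigma=1$. As in an example of the source's Appendix C.2, let $G=\left(\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right)$ with $|\rho|<1$. Then $\delta^*=\frac12(\theta_1+\varepsilon)(1,\rho)$. This vector is $G$-orthogonal to the second axis, so its improvement does not depend on $\theta_2$.

Now choose $\theta_2=\rho\theta_1$. The error of the projected update becomes

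$$\theta-\delta^*=\tfrac12(\theta_1-\varepsilon)(1,\rho).$$

The label is the sum of two independent standard Gaussians, and the error is a multiple of their difference. The sum and the difference are independent, so no other use of the label can reduce the error.

### 2.3 WHICH UPDATE IS BEST

In general, let $\pi_0$ be the law of $\theta=Ar$, and put $g=\mathbb E\|\delta^*\|^2$. The same independence gives, for every update,

$$J(\delta,\pi_0)=g-\mathbb E\|\delta-\delta^*\|^2. \tag{2}$$

The constant in equation 2 is the value of the problem. The sign of the last term gives optimality, and the case where it vanishes gives uniqueness.

**Theorem 1** (The best safe update; Anonymous, 2026, Theorem 1)**.** *In the setting of Section 2.1:*

*(i) The update $\delta^*$ maximizes $\inf_{\pi\in\Gamma_v}J(\delta,\pi)$ over all updates. An update $\delta$ is a maximizer if and only if $G\delta=G\delta^*$ almost surely under every $\theta$.*

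*(ii) For every $\theta$ and every $u\in U$, $\mathcal I(\delta^*;\theta+u)=\mathcal I(\delta^*;\theta)$. For every $\pi\in\Gamma_v$,*

$$J(\delta^*,\pi)=\mathbb E\|\delta^*\|^2=v\operatorname{tr}(A^\top GA\,MF)\ge0. \tag{3}$$

The invariance in (ii) is what the source calls *safety*. Since $U=\ker F$, the value in equation 3 depends only on $F$, $G$ and $v$. The proof is in Appendix A.

## 3 WHAT THE PROOF NO LONGER NEEDS

We know of two earlier arguments, both in the source's Appendix C.1. One is its proof of Theorem 1. The other runs through its Propositions 8 and 9, which allow weakly read directions and recover the optimal value when $U=\ker Z$. Some of the work in the second argument serves that more general setting.

Table 1: Ingredients of the three arguments.

| | source, Theorem 1 | source, Propositions 8–9 | this paper |
|---|---|---|---|
| facts about the projection | three, working modulo $\ker G$ | the same facts | the normal equations |
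| adversary | an unbounded family for each update | one prior | the same prior |
| decomposition of competitors | yes | no | no |
| Gaussian calculation | the posterior law | two posterior covariances | one zero covariance |
| average improvement of $\delta^*$ | separate calculation | separate proposition | equation 2 at $\delta=\delta^*$ |
| uniqueness | from both components | not derived | read from equation 2 |

The source's direct proof also shows that an unsafe update can lose without bound. That fact is not part of Theorem 1, and equation 2 makes it unnecessary, since it gives every visibly different update a positive penalty.

## 4 RELATED WORK

**Equalizer rules.** A Bayes rule with constant risk is minimax (Hodges & Lehmann, 1950; Lehmann & Casella, 1998, Section 5.1). The same reasoning applies to a class of priors (Berger, 1985; Qiu & Luedtke, 2020), and our Step 4 is an instance of it. Step 2 is the orthogonality argument of Gaussian linear estimation, as in Kalman (1960). We carry out both directly.

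**Improvement over a baseline.** Meinshausen & Bühlmann (2015) show that the coefficient vector maximizing worst-case explained variance is the shortest point in the convex hull of the possible coefficients. This explains the choice of $\pi_0$, because $Ar$ is a shortest point of $r+U$ in the task's geometry. Projection also underlies safe semi-supervised prediction (Krijthe & Loog, 2017; Li et al., 2017).

**Partial identification.** The class $\Gamma_v$ fixes a prior on the identified parameter and leaves the rest free, following Giacomini & Kitagawa (2021). Aradillas Fernández et al. (2024) describe optimal rules and least favorable priors for treatment choice over such classes.

## 5 CONCLUSION

The projected update has the same average improvement under every admissible prior. Under one of them, its error is independent of the labels. These two facts give the whole theorem. The argument needs the directions in $U$ to be exactly unread, as Theorem 1 does, and we do not treat the source's extension to weakly read directions.

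## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A WHY IS THE PROJECTED UPDATE BEST? (SECTION 2.3)

This appendix proves equation 2 and Theorem 1. It uses no result of the source.

**The normal equations.** For all $a\in\mathbb R^k$ and $u\in U$,

$$Aa-a\in U,\qquad \langle Aa,u\rangle=0. \tag{4}$$

The first statement is immediate from equation 1. For the second, put $X=G^{1/2}B$. The matrix $X^\top X(X^\top X)^+$ projects onto the range of $X^\top$, so $B^\top GA=\{I-X^\top X(X^\top X)^+\}X^\top G^{1/2}=0$.

*Proof of Theorem 1.*

*Step 1: the projected update does equally well under every prior.* Expanding the square gives

$$\mathcal I(\delta^*;\theta)=\mathbb E_\theta\big[2\langle\delta^*,\theta\rangle-\|\delta^*\|^2\big].$$

Adding $u\in U$ to $\theta$ changes neither $y$ nor $\delta^*$, and $\langle\delta^*,u\rangle=0$ by equation 4. This proves the invariance in (ii). Hence $\mathcal I(\delta^*;\theta)=\mathcal I(\delta^*;r)$, a quadratic polynomial in $r$. Its average is finite and is the same under every $\pi\in\Gamma_v$.

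*Step 2: the refit's error is independent of the labels.* Substituting $y=Zr+\varepsilon$ into equation 1 gives $r-\theta_W=M(r/v-Z^\top\varepsilon/\sigma^2)$, and

$$\mathbb E\big[(r/v-Z^\top\varepsilon/\sigma^2)(Zr+\varepsilon)^\top\big]=\Pi Z^\top-Z^\top=0.$$

So $r-\theta_W$ and $y$ are centered, jointly Gaussian and uncorrelated. They are therefore independent.

*Step 3: the identity.* Let $\theta=Ar$. By equation 4 its read part is $r$, so its law $\pi_0$ belongs to $\Gamma_v$. By Step 2, the error $e=\theta-\delta^*=A(r-\theta_W)$ is centered and independent of the labels and the seed. Integrating over $e$ first gives, for every update,

$$\mathbb E\|\delta-\theta\|^2=\mathbb E\|\delta-\delta^*\|^2+\mathbb E\|e\|^2,$$

where both sides may be infinite. The case $\delta=0$ reads $\mathbb E\|\theta\|^2=g+\mathbb E\|e\|^2<\infty$. Subtracting gives equation 2.

*Step 4: conclusion.* Equation 2 gives $J(\delta^*,\pi_0)=g$. By Step 1, $J(\delta^*,\pi)=g$ for every $\pi\in\Gamma_v$. For any update,

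$$\inf_{\pi\in\Gamma_v}J(\delta,\pi)\le J(\delta,\pi_0)=g-\mathbb E\|\delta-\delta^*\|^2.$$

Thus $\delta^*$ is a maximizer, and every maximizer has $G\delta=G\delta^*$ almost surely under $\pi_0$. The labels have a positive density under $\pi_0$ and under each $\theta$, so this equality holds almost surely under each $\theta$. Conversely, any update with this property has the same improvement as $\delta^*$.

Finally, Step 2 gives $\mathbb E[\theta_W\theta_W^\top]=\mathbb E[\theta_Wr^\top]=vMF$. Hence $g=v\operatorname{tr}(A^\top GA\,MF)$, which completes equation 3. □

*Remark 1 (The population kernel).* The source proves its theorem with $U=\ker Z$, while its main text defines $U$ as the population kernel $\ker G_D$ of Appendix B. That kernel lies in $\ker Z$ almost surely. The proof above uses only $U\subseteq\ker Z$, so it covers both definitions.

## B WHAT DO THE EARLY LABELS IDENTIFY?

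The source's introduction also highlights its coverage criterion, stated there as Lemma 1. Theorem 1 does not depend on it. We include it for completeness, with essentially the source's argument, and claim no simplification.

Task $t$ has mean or logit $f_t^0(x)+z_t(x)^\top s$, where $s\in\mathbb R^k$ holds the gains. The base $f_t^0$ and the square-integrable features $z_t=w_t\odot\phi$ are known. The task *reads* factor $j$ if $w_{tj}\ne0$. Labels are independent given their inputs, and each label's conditional law corresponds one-to-one with its mean or logit. For the fast tasks $D$, let $G_D=\sum_{d\in D}\mathbb E[z_dz_d^\top]$ on the arrived inputs. For a slow task, let $G_t=\mathbb E[z_tz_t^\top]$ on the served inputs.

**Lemma 1** (Coverage; Anonymous, 2026)**.** *The early labels cannot distinguish $s$ from $s+\Delta$ exactly when $\Delta\in\ker G_D$. The slow task's mean is identified exactly when $\ker G_D\subseteq\ker G_t$. If $\mathbb E[\phi\phi^\top]\succ0$ under both input laws, this inclusion says that the fast tasks together read all the factors that $t$ reads.*

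*Proof.* Since $\Delta^\top G_D\Delta=\sum_{d\in D}\mathbb E(z_d^\top\Delta)^2$, a shift $\Delta$ preserves all fast means almost surely exactly when $\Delta\in\ker G_D$. Likewise, it preserves the slow mean exactly when $\Delta\in\ker G_t$. This proves the first two claims.

When $\mathbb E[\phi\phi^\top]\succ0$, the function $z_t^\top\Delta=\phi^\top(w_t\odot\Delta)$ vanishes almost surely exactly when $w_t\odot\Delta=0$. So $\ker G_t$ is spanned by the coordinates that $t$ does not read, and $\ker G_D$ by those that no fast task reads. Comparing the two sets of coordinates proves the last claim. □
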